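# Minimum Cuts with Additional Covering Constraints in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

Correa and Levin conjectured that minimizing over an integral covering polyhedron with one additional covering constraint admits a polynomial time approximation scheme (PTAS). We study this question for the polyhedron of s–t cuts, where the Lagrangian bound has a constant gap. For directed and undirected graphs that exclude a fixed minor, we give a randomized PTAS that satisfies any fixed number of additional covering constraints exactly. For unrestricted digraphs no such scheme exists, assuming the Small Set Expansion Hypothesis and NP ⊄ BPP. The scheme rests on a decomposition theorem: up to a cheap remainder, a minor-free graph can be broken into small pieces by a bounded number of paths that an unknown optimal cut crosses a bounded number of times. For graphs that exclude a fixed minor, the same theorem yields a randomized multicriteria scheme for cuts with a fixed number of budgets, a deterministic bicriteria scheme for minimum bisection, and a deterministic PTAS for edge expansion and uniform sparsest cut.

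*Key words:* covering integer programs; approximation schemes; minimum cut; excluded minors; graph bisection

*MSC subject classification:* Primary: 90C27, 90C59; secondary: 05C83, 90C29

## 1. Introduction

Let $G=(V,E)$ be a digraph with disjoint sets $S$ of sources and $T$ of sinks. Let $A$ be the matrix whose rows are the incidence vectors of the directed paths from $S$ to $T$. By the max-flow min-cut theorem, the polyhedron $\{y\ge 0: Ay\ge\mathbb 1\}$ is integral. We consider the problem obtained by adding $k$ covering constraints:

$$
\begin{aligned}
\text{(IP)}\qquad \min\quad & \sum_{a\in E}c_ay_a\\
\text{s.t.}\quad & Ay\ge \mathbb 1,\\
& \sum_{a\in E}w^j_ay_a\ge W_j\qquad j=1,\dots,k,\\
& y\in\{0,1\}^E .
\end{aligned}
$$

All data are nonnegative integers, and $A$ is given implicitly by $G$.

Correa and Levin [9] gave a PTAS for problems of this form with $k=1$ when the edges of the underlying polytope have the structure of a star, a path or a cycle. They conjectured that integrality alone suffices [9, Conjecture 4.1]. Their method patches together two optimal solutions of a Lagrangian relaxation and compares the result with the Lagrangian bound. For cuts this bound is too weak, even on three vertices.

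**Example 1.1.** Join $s$ to $v$ by $2r$ parallel arcs of cost 1 and weight 0. Join $v$ to $t$ by $2r$ parallel arcs of cost 2 and weight 1, and let $W_1=r$. The vector with all entries $1/2$ satisfies the linear constraints and costs $3r$. An integral solution contains one whole bundle and at least $r$ arcs of the second bundle, so it costs at least $4r$. For large $r$, guessing a bounded number of arcs does not reduce this gap.

We call $G$ *$K_h$-minor-free* if its underlying undirected graph is. Throughout, $h\ge4$, $k\ge 1$ and $0<\varepsilon<1$ are constants, and $n=|V|+|E|$. A randomized scheme runs in polynomial time and succeeds with probability at least $1/2$.

**Related work.** Lagrangian patching goes back to Ravi and Goemans [24]; see Grandoni and Zenklusen [14] for schemes with several budgets on matchings and matroids. Cuts have been more resistant. Papadimitriou and Yannakakis [19] showed that the bicriteria s–t cut problem has no fully polynomial scheme unless P = NP. For the related flow interdiction problem, Burch et al. [6] obtain a Lagrangian trade-off in which one of the two criteria may lose a factor $1+1/\varepsilon$. Approximation schemes for interdiction are known in planar graphs with one source and one sink (Phillips [22]), and Zenklusen [25] discusses the difficulties caused by many terminals. Aprile et al. [3] solve cut-type integer programs with a few extra rows exactly, provided that all subdeterminants stay bounded.

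The closest earlier result is the bicriteria scheme of Fox, Klein and Mozes [13] for bisection in undirected planar graphs. Edge expansion can be computed exactly in unweighted planar graphs (Park and Phillips [20]) and graphs of bounded genus (Patel [21]). These algorithms use an embedding. For an arbitrary excluded minor, the best guarantees we know of for expansion, uniform sparsest cut and bicriteria bisection are constant factors depending on the minor, which originate with Klein, Plotkin and Rao [17].

**Our results.** For $K_h$-minor-free graphs we prove the following. Items (i) to (iii) hold for both directed and undirected graphs, with any number of sources and sinks.

(i) Given $k$ nonnegative cost functions with budgets that some cut satisfies, a randomized algorithm finds a cut that exceeds each budget by a factor of at most $1+\varepsilon$ (Theorem 3.1). This gives a bicriteria scheme for flow interdiction.

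(ii) Problem (IP) has a randomized PTAS, which violates no constraint (Theorem 3.2).

(iii) Given $k$ linear constraints on the source side of the cut, a deterministic algorithm finds a cut of cost at most $(1+\varepsilon)\mathrm{OPT}$ that violates each constraint by at most $\varepsilon$ times the $\ell_1$-norm of its coefficients (Theorem 3.3). In particular, the guarantee of [13] extends from planar graphs to every proper minor-closed class, and to digraphs.

(iv) In undirected graphs, edge expansion and uniform sparsest cut have a deterministic PTAS, even with edge costs and vertex weights (Corollary 3.3).

All four results come from Theorem 2.1. It produces a bounded number of paths that separate the graph, up to a cheap remainder, and that are crossed only a bounded number of times by an optimal cut. The paths may be long, but the position of all their vertices can be guessed by guessing the crossings. The problem then falls into nearly independent small parts, and linear programming becomes accurate.

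Several known ideas enter the proof. Guessing where a cut crosses a random subgraph is in the spirit of Karger's tree packing [16]. The paths come from a variant of the clique-minor argument of Alon, Seymour and Thomas [2] and Plotkin, Rao and Smith [23]; compare also the path separators of Abraham and Gavoille [1]. The overlapping subproblems follow Baker [4], the use of the ellipsoid method follows Carr and Vempala [7], and the reweighting in §3.1 is the doubling technique of Clarkson [8] and Brönnimann and Goodrich [5].

**Computational complexity.** Problem (IP) contains minimum knapsack, so it is NP-hard already on trees. For unrestricted digraphs and $k=1$, a theorem of Manurangsi [18] rules out every ratio below $4/3$ under the Small Set Expansion Hypothesis (Proposition 3.1). Assume this hypothesis and NP ⊄ BPP. Then (IP), on digraphs whose underlying graphs lie in a minor-closed class, has a randomized PTAS if and only if the class is not the class of all graphs.

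## 2. The framework

A *labeling* is a vector $x\in\{0,1\}^V$. It *cuts* the arc $(u,v)$ if $x_u=1$ and $x_v=0$. It is *feasible* if it equals 1 on $S$ and 0 on $T$; these two sets may be empty. For arc costs $d\ge0$, a set $F\subseteq E$ and $x\in[0,1]^V$, write

$$d_F(x)=\sum_{a=(u,v)\in F}d_a\max\{x_u-x_v,0\},\qquad d(x)=d_E(x),\qquad d(F)=\sum_{a\in F}d_a .$$

A set of arcs meets all directed paths from $S$ to $T$ exactly when it contains the arcs cut by some feasible labeling. An undirected edge is modeled by two opposite arcs that both carry its costs, since a labeling cuts at most one of them.

Unless we call them directed, paths are taken in the underlying undirected graph, and so are distances and balls. A single vertex counts as a path. A *measure* is a nonnegative weight function on the vertices.

**Definition 2.1.** A *splitting* of $G$ consists of a family of paths, with vertex set $P$, and a partition of $V\setminus P$ into possibly empty sets $U,V_1,\dots,V_m$, such that no arc joins $V_i$ to $V_j$ for $i\ne j$. We partition the arcs as follows:

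- $E_0$ contains the arcs with both ends in $P$;
- $E_U$ contains the arcs with at least one end in $U$;
- $E_i$, for $1\le i\le m$, contains the remaining arcs with an end in $V_i$.

The arcs from $U$ to $V_1\cup\dots\cup V_m$ form the subset $E^+\subseteq E_U$.

The purpose of this definition is that labelings chosen separately for the sets $V_i$ can be combined. Let $x^1,\dots,x^m$ be feasible labelings that agree on $P$. Their *gluing* $z$ equals $x^i$ on $V_i$ and equals $\max_i x^i$ on $U\cup P$.

**Lemma 2.1.** *The gluing $z$ is feasible, and for all costs $d\ge0$,*

$$d(z)\le d_{E_0}(z)+d(E^+)+\sum_{i=1}^m d_{E_i\cup E_U}(x^i).$$

*Proof.* Feasibility is clear, and on both ends of an arc of $E_i$ we have $z=x^i$. Suppose that $z$ cuts an arc $(u,v)\in E_U\setminus E^+$. Then $v\in U\cup P$, so $x^i_v=0$ for every $i$. Also $x^i_u=1$ for some $i$, and this $x^i$ cuts the arc. □

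We construct splittings in three steps. The first shows that a few short paths can disperse any measure.

**Lemma 2.2.** *Let $H$ be a $K_h$-minor-free graph with edge lengths in $[0,1]$, let $\mu$ be a measure of total $M>0$, and let $R\ge0$. In polynomial time we can find at most $h^2$ paths, each of length at most $4R+1$, such that after their vertices are deleted, every ball of radius $R$ has measure at most $M-M/(h+1)$.*

*Proof.* Call a vertex set *heavy* if its complement has measure less than $M/(h+1)$. We maintain a vertex set $D$ and a list $B_1,\dots,B_j$ of connected vertex sets that are disjoint from $D$ and from each other. Each $B_i$ is marked *short* or *remote*. Let $P$ be the union of the short sets. Let $N_i$ be the set of vertices of $D$ with a neighbor in $B_i$, and let $A_i$ be the set of vertices within distance $2R$ of $N_i$ in $H[D]$. The invariants are:

(a) The sets $B_i$ are pairwise adjacent. Hence $j\le h-1$.

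(b) Every vertex outside $D$ that has a neighbor in $D$ belongs to some $B_i$.

(c) A short set is the union of at most $h$ paths of length at most $4R+1$.

(d) If $B_i$ is remote, then $\mu(A_i)\le M/(h+1)$.

(e) The set $D\cup P$ is heavy.

Initially $D=V(H)$ and the list is empty. If $H-P$ has no heavy ball of radius $R$, we stop, and (a) and (c) give the result.

Otherwise let $Q$ be such a ball. The complement of $Q$, the complement of $D\cup P$, and the sets $A_i$ with $B_i$ remote have total measure less than $M$. Hence some vertex $u$ lies in none of them. Since $Q$ avoids $P$, we have $u\in D$.

By (b), a path in $H-P$ that starts at $u$ can leave $D$ only from a set $N_i$ with $B_i$ remote. These sets are at distance more than $2R$ from $u$ in $H[D]$. So the ball $Q'$ of radius $2R$ around $u$ is the same in $H[D]$ as in $H-P$. It contains $Q$ and is therefore heavy. We apply the first of the following cases that holds.

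*Case 1 (some $N_i$ is empty).* Remove $B_i$ from the list. Invariant (e) holds because $Q'\subseteq D$, and the others are unaffected.

*Case 2 (some $N_i$ is at distance more than $4R+1$ from $u$ in $H[D]$).* Move $N_i$ from $D$ to $B_i$, and mark $B_i$ remote. The set $B_i$ stays connected, and $Q'$ stays in $D$, which gives (e). Each vertex of the new $N_i$ is adjacent to the old $N_i$. Since edges have length at most 1, its distance from $u$ in the old graph $H[D]$ exceeds $4R$. So the new $A_i$ is disjoint from $Q'$, which gives (d) for $B_i$.

*Case 3 (every $N_i$ is within distance $4R+1$ of $u$ in $H[D]$).* Let $B_{j+1}$ consist of $u$ and a shortest path in $H[D]$ from $u$ to each $N_i$. Remove it from $D$ and mark it short. It is adjacent to all the other sets, and $D\cup P$ does not change.

In Cases 2 and 3, invariant (b) is preserved and the other sets $A_i$ can only shrink. Every step decreases $2|D|+j$, so there are at most $2|V(H)|$ steps. □

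**Lemma 2.3.** *In the setting of Lemma 2.2, let $M=1$ and fix $0<\eta<1$. In polynomial time we can find at most $2h^3/\eta^2$ paths, each of length at most $8R+1$, such that after their vertices are deleted, every ball of radius $R$ has measure at most $\eta$.*

*Proof.* While the current graph has a ball $Q$ of radius $R$ with $\mu(Q)>\eta$, apply Lemma 2.2 to the current graph, with radius $2R$ and with $\mu$ restricted to $Q$. Delete the resulting paths.

Let $\Phi$ be the sum of $\mu(u)\mu(v)$ over the ordered pairs of undeleted vertices at distance at most $2R$. Before an iteration, all pairs in $Q\times Q$ are counted. Afterwards, each $u\in Q$ has lost partners of measure at least $\mu(Q)/(h+1)$, and no new pair is counted. So $\Phi$ drops by at least $\eta^2/(h+1)$. Since $\Phi\le1$ initially, there are at most $(h+1)/\eta^2$ iterations. □

The second step uses the padded decomposition theorem.

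**Lemma 2.4** (Klein, Plotkin and Rao [17]; see also [11]). *There is a constant $\beta=\beta(h)$ with the following property. Given a $K_h$-minor-free graph with nonnegative edge lengths, a measure $\nu$, and $\Delta,\rho>0$, we can partition the vertices in polynomial time into clusters such that:*

- *any two vertices of a cluster are within distance $\Delta$ in the graph;*
- *the vertices whose ball of radius $\rho$ meets two clusters carry at most a fraction $\beta\rho/\Delta$ of $\nu$.*

This result is usually stated for a random partition. That partition is built in $O(h)$ rounds, each of which cuts the current components into distance layers at a random offset. Choosing the best offset in each round gives the deterministic form above.

Fix costs $c\ge0$, a bound $C>0$, a measure $\mu$ of total 1, and a constant $0<\eta<1$. Put

$$m=\lceil 2/\eta\rceil,\qquad \gamma=\frac{\eta}{6m},\qquad \Delta=\frac{12\beta}{\gamma},\qquad K=\frac{2h^3}{\eta^2}(8\Delta+1),\qquad \kappa=\lceil 6K\rceil .$$

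These numbers depend only on $h$ and $\eta$.

**Definition 2.2.** A splitting with sets $V_1,\dots,V_m$ is *admissible* if it has at most $\kappa$ paths, each of $U,V_1,\dots,V_m$ has $\mu$-measure at most $\eta$, and $c(E^+)\le\eta C$. It is *good for* a labeling $x$ if at most $\kappa$ edges of its paths have ends with different labels, and $c_{E_U}(x)\le\eta C/m$.

We relax the labelings of cost at most $C$ to a polytope $\mathcal Q$. A point of $\mathcal Q$ consists of $x\in[0,1]^V$ and a length $\ell_{uv}$ for each edge of the underlying graph, subject to

$$|x_u-x_v|\le\ell_{uv}\le1,\qquad \sum_{a\in E}c_ay_a\le C,\qquad\text{where } y_{(u,v)}=\tfrac12(\ell_{uv}+x_u-x_v)\ge 0 .$$

A labeling with $c(x)\le C$ gives the point with $\ell_{uv}=|x_u-x_v|$, and then $y$ indicates the cut arcs.

The costs control $y$ but not $\ell$, because an arc from label 0 to label 1 is free. However, the terms $x_u-x_v$ telescope along a directed path $\Pi$, so

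$$\ell(\Pi)\le 2y(\Pi)+1. \tag{1}$$

This inequality lets us apply undirected tools to directed cuts.

**Lemma 2.5.** *Given a point of $\mathcal Q$, we can find in polynomial time an admissible splitting whose paths have total length at most $K$ and which satisfies $\sum_{a\in E_U}c_ay_a\le\gamma C$.*

*Proof.* Lemma 2.3 with $R=\Delta$ gives at most $\kappa$ paths, of total length at most $K$. Let $P$ be their vertex set. Define

$$\nu(v)=C\mu(v)+\sum_{a\text{ incident with }v}c_ay_a ,$$

so that $\nu(V)\le3C$. Apply Lemma 2.4 to $G-P$ with $\rho=4$. Each cluster lies in a ball of radius $\Delta$ of $G-P$, so it has $\mu$-measure at most $\eta$. The set $Y$ of vertices whose ball of radius 4 meets two clusters satisfies $\nu(Y)\le\gamma C$.

Let $Z$ be the set of vertices of $G-P$ with a neighbor in another cluster. For $0\le\theta<1$, let $U_\theta\supseteq Z$ be the set of vertices reachable from $Z$ by a directed path in $G-P$ of $y$-length at most $\theta$. By (1), every vertex of $U_\theta$ is within $\ell$-distance 3 of $Z$. Hence $U_\theta\subseteq Y$.

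Choose $\theta$ uniformly. An arc $a$ of $G-P$ leaves $U_\theta$ with probability at most $y_a$, and it can do so only if its tail is in $Y$. So for some $\theta$, the arcs of $G-P$ that leave $U_\theta$ cost at most $\nu(Y)$. There are at most $n$ distinct sets $U_\theta$ to test. Let $U$ be one with this property. Then

$$c(E^+)\le\gamma C,\qquad \mu(U)\le\gamma,\qquad \sum_{a\in E_U}c_ay_a\le\nu(Y)\le\gamma C.$$

After $U$ is removed, the clusters are pairwise nonadjacent. Merge two of them as long as their union has measure at most $\eta$. At the end any two sets have total measure greater than $\eta$, so at most $m$ sets remain. Add empty sets to obtain $V_1,\dots,V_m$. □

The third step removes the dependence on the point of $\mathcal Q$.

**Theorem 2.1.** *Fix $h$ and $\eta$. Given a $K_h$-minor-free digraph and $c$, $C$, $\mu$ as above, we can compute in deterministic polynomial time a list of admissible splittings, with a probability distribution on it, such that for every labeling $x$ with $c(x)\le C$, a random splitting is good for $x$ with probability at least $1/2$.*

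*Proof.* For an admissible splitting $\sigma$, let $F_\sigma$ be the set of edges of its paths. For $q\in\mathcal Q$ define

$$f_\sigma(q)=\frac{\ell(F_\sigma)}{K}+\frac1{\gamma C}\sum_{a\in E_U}c_ay_a .$$

This linear function has polynomial encoding length, and both of its terms are nonnegative on $\mathcal Q$.

Consider the system consisting of $q\in\mathcal Q$ and the inequalities $f_\sigma(q)\ge3$ for all admissible $\sigma$. For every $q\in\mathcal Q$, Lemma 2.5 finds a $\sigma$ with $f_\sigma(q)\le2$. So the system is infeasible and has a polynomial time separation oracle. The ellipsoid method [15] therefore finds a polynomial number of splittings whose inequalities are already infeasible on $\mathcal Q$.

By the minimax theorem, there is a distribution on these splittings with $\mathbb E\,f_\sigma(q)\le3$ for all $q\in\mathcal Q$, and linear programming finds it. Let $q$ be the point given by $x$. By Markov's inequality, $f_\sigma(q)\le6$ with probability at least $1/2$. In that event at most $6K$ edges of the paths have ends with different labels, and $c_{E_U}(x)\le6\gamma C=\eta C/m$. □

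## 3. Approximation schemes for cuts with additional constraints

We begin with the *budget problem*. Its input consists of nonnegative integer costs $c^1,\dots,c^k$ with budgets, and we assume that some feasible labeling $x^*$ meets all the budgets. Because costs are integers and $\varepsilon<1$, a budget below $1/2$ can be replaced by $1/2$. We then scale so that every budget is 1. Put

$$c=\sum_{j}c^j,\qquad C=k,\qquad \xi=\frac\varepsilon5,\qquad \delta=\frac{\xi^2}{3k^2},\qquad \eta=\frac\delta3,\qquad r=\Big\lceil\frac{2\log_2n}{\delta}\Big\rceil ,$$

and let $m$ and $\kappa$ be as in §2.

We use the standard *threshold distribution* of a vector $x\in[0,1]^V$: choose $\theta\in[0,1)$ uniformly, and give $v$ the label 1 if $x_v>\theta$. It is supported on at most $n+1$ labelings and keeps the integral entries of $x$. It preserves, in expectation, every function $d_F(x)$ and every linear function of $x$.

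### 3.1. The algorithm

We want a splitting in which each $V_i$ carries only a small part of the cost of $x^*$. Since the location of this cost is unknown, the algorithm learns a suitable measure by reweighting.

A *trial* starts with $\omega(v)=1$ for every vertex and performs $r$ rounds of the following steps.

(1) Apply Theorem 2.1 with $\mu=\omega/\omega(V)$, and draw a splitting.

(2) Enumerate the assignments $\pi\in\{0,1\}^P$ that respect the terminals and change value on at most $\kappa$ edges of the paths. For each $\pi$, perform steps (3) to (5).

(3) Find vectors $x^1,\dots,x^m\in[0,1]^V$ that respect the terminals, agree with $\pi$ on $P$, and satisfy

$$c_{E_i\cup E_U}(x^i)\le \xi^2/k\qquad(i=1,\dots,m),\tag{2}$$

$$c^j_{E_0}(\pi)+\sum_{i=1}^m c^j_{E_i\cup E_U}(x^i)\le1+\xi\qquad(j=1,\dots,k).\tag{3}$$

If there are none, go to the next $\pi$.

(4) Let $L_i$ be the set of labelings $x$ in the threshold distribution of $x^i$ with $c_{E_i\cup E_U}(x)\le\xi/k$. Find a vertex $\lambda$ of the polytope

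$$\lambda\ge0,\qquad \sum_{x\in L_i}\lambda_{i,x}=1\ \ (\text{all } i),\qquad c^j_{E_0}(\pi)+\sum_i\sum_{x\in L_i}\lambda_{i,x}\,c^j_{E_i\cup E_U}(x)\le\frac{1+\xi}{1-\xi}\ \ (\text{all } j).\tag{4}$$

(5) For each $i$, choose a labeling $x\in L_i$ with $\lambda_{i,x}>0$. Return the gluing of the chosen labelings and stop.

(6) If no assignment $\pi$ succeeded, choose $i\in\{1,\dots,m\}$ uniformly at random and double $\omega$ on $V_i$.

The algorithm runs at most $(2m)^r$ independent trials.

### 3.2. Analysis of the running time

**Lemma 3.1.** *The algorithm runs in polynomial time.*

*Proof.* Since $m$ and $\delta$ are constants, $(2m)^r=n^{O(1)}$. An assignment in step (2) is determined by one label on each of at most $\kappa$ paths and by a set of at most $\kappa$ edges. So there are $n^{O(\kappa)}$ assignments. Step (3) becomes a linear program when each term $\max\{x^i_u-x^i_v,0\}$ is bounded by a new variable, and (4) has polynomial size. Step (1) takes polynomial time by Theorem 2.1. □

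### 3.3. Analysis of correctness

**Lemma 3.2.** *If step (3) succeeds, then the polytope (4) is nonempty, and step (5) returns a feasible labeling $z$ with $c^j(z)\le1+\varepsilon$ for all $j$.*

*Proof.* By (2) and Markov's inequality, $L_i$ has probability at least $1-\xi$ in the threshold distribution of $x^i$. Conditioning on $L_i$ increases each expected cost by a factor of at most $1/(1-\xi)$. By (3), the conditional probabilities satisfy (4).

A vertex of (4) has at most $m+k$ positive entries. Hence at most $k$ indices $i$ have more than one. The labeling chosen for such an index contributes at most $\xi/k$ to each cost. Also $c^j(E^+)\le\eta k\le\xi$. Lemma 2.1 now gives

$$c^j(z)\le\frac{1+\xi}{1-\xi}+2\xi\le1+5\xi=1+\varepsilon.\qquad\square$$

**Lemma 3.3.** *In each trial, step (3) succeeds with probability at least $(2m)^{-r}$.*

*Proof.* Let $\mu^*(v)$ be $1/(2k)$ times the $c$-cost of the arcs incident with $v$ that $x^*$ cuts. Since $c(x^*)\le k$, we have $\mu^*(V)\le1$.

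Call a round *lucky* if its splitting is good for $x^*$, and either step (3) succeeds or step (6) chooses a set with $\mu^*(V_i)>\delta$. We first show that, whatever happened earlier, a round is lucky with probability at least $1/(2m)$.

The splitting is good for $x^*$ with probability at least $1/2$. Suppose that it is. If some $V_i$ has $\mu^*(V_i)>\delta$, then step (6), if it is reached, chooses such a set with probability at least $1/m$. If there is no such set, let $\pi$ be the restriction of $x^*$ to $P$, which step (2) enumerates, and put $x^i=x^*$ for every $i$. Then

$$c_{E_i\cup E_U}(x^*)\le2k\delta+\eta k/m\le3k\delta=\xi^2/k,$$

and the left side of (3) is at most $c^j(x^*)+m\,c_{E_U}(x^*)\le1+\eta k\le1+\xi$. So step (3) succeeds.

It follows that, with probability at least $(2m)^{-r}$, all executed rounds are lucky. Suppose that this happens and step (3) never succeeds. Then each of the $r$ rounds doubles $\omega$ on a set of $\mu^*$-measure more than $\delta$. By admissibility, each round multiplies $\omega(V)$ by at most $1+\eta$. At the end,

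$$\delta r<\sum_v\mu^*(v)\log_2\omega(v)\le\log_2\omega(V)\le\log_2n+\tfrac32\eta r=\log_2n+\tfrac12\delta r .$$

This contradicts the choice of $r$. □

All trials fail with probability at most $1/e$. We have proved the following.

**Theorem 3.1.** *Fix $h$, $k$ and $\varepsilon$. Suppose that a $K_h$-minor-free graph, directed or undirected, has a cut between $S$ and $T$ that meets budgets for $k$ nonnegative cost functions. Then a randomized polynomial time algorithm finds, with probability at least $1/2$, a cut between $S$ and $T$ that exceeds each budget by a factor of at most $1+\varepsilon$.*

In the flow interdiction problem, each arc has a capacity and a removal cost. The goal is to minimize the maximum flow from $S$ to $T$ by removing arcs of total cost at most $B$.

**Corollary 3.1.** *For flow interdiction in $K_h$-minor-free digraphs, a randomized polynomial time algorithm finds a set of arcs of removal cost at most $(1+\varepsilon)B$ that leaves a maximum flow of at most $(1+\varepsilon)\mathrm{OPT}$.*

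*Proof.* Subdivide each arc into two arcs, the first carrying only its removal cost and the second only its capacity. This creates no $K_h$ minor, since $h\ge4$. A set of new arcs meeting all source–sink paths is the same as a set of removed arcs together with a set of arcs meeting all remaining paths. Guess OPT within a factor $1+\varepsilon/3$, and apply Theorem 3.1 with two budgets and error $\varepsilon/3$. The max-flow min-cut theorem gives the claim. □

### 3.4. Extending the scheme to covering constraints

Monotonicity allows us to turn approximate budgets into exact covering constraints. The argument resembles linear grouping for bin packing [12].

**Theorem 3.2.** *For all fixed $h$ and $k$, problem (IP) on directed or undirected $K_h$-minor-free graphs has a randomized PTAS.*

*Proof.* We call the arcs or edges *items*. Let $O$ be an optimal solution that contains all items of cost zero. The case $c(O)=0$ can be checked directly, so assume $c(O)>0$. Guess $C$ with $c(O)\le C\le2c(O)$. Choose $\delta\le\varepsilon/(6k+5)$ with $1/\delta$ an integer, and put $q=1/\delta+1$ and $\rho=\delta/q^k$.

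Let $J$ be the set of items with $0<c_a\le\rho C$. Guess $L=O\setminus J$, which has at most $1/\rho$ items of positive cost.

For each $j$, order $J$ by nonincreasing $w^j_a/c_a$. This order can be divided into at most $q$ intervals $I$ with $c(O\cap I)\le2\delta C$, by closing an interval as soon as this cost reaches $\delta C$. Guess these intervals. A *cell* is the intersection of one interval from each of the $k$ orders, so there are at most $q^k$ cells. For each cell $X$, guess a multiple $b_X$ of $\rho C$ with

$$c(O\cap X)\le b_X\le c(O\cap X)+\rho C .$$

The total number of guesses is polynomial.

Impose the budget $b_X$ on the cost inside each cell $X$, and the budget 0 on the cost outside $J\cup L$. The set $O$ contains a cut that meets these budgets. Theorem 3.1, with error $\delta$, gives a cut $F\subseteq J\cup L$ with $c(F\cap X)\le(1+\delta)b_X$ for all cells. We enlarge $F$ in two stages.

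First add $L$, and in each cell $X$ add items until $c(F\cap X)\ge b_X$ or the cell is exhausted. Now

$$c(O\cap X)\le c(F\cap X)\le(1+\delta)c(O\cap X)+2\rho C .$$

Each interval is a union of cells. Hence $c(F\cap\Pi)\ge c(O\cap\Pi)-2\delta C$ for every prefix $\Pi$ of each order.

Second, for each $j$, add the earliest missing items in order $j$ until their cost reaches $2\delta C$ or no item of $J$ is missing. This costs at most $3\delta C$ for each $j$. Afterwards, a prefix $\Pi$ of order $j$ either is contained in $F$, or contains all the items just added, and these then cost at least $2\delta C$. In both cases $c(F\cap\Pi)\ge c(O\cap\Pi)$.

On $J$, the vector $w^j$ is a nonnegative combination of the restrictions of $c$ to the prefixes of order $j$. Therefore $w^j(F)\ge w^j(O)\ge W_j$, and $F$ is feasible. Its cost is at most

$$(1+\delta)c(O)+(2+3k)\delta C\le(1+\varepsilon)c(O).$$

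We return the cheapest feasible set found over all guesses. □

Some restriction on the graph is needed. The following reduction is similar to one that Doron-Arad and Shachnai [10] use for budgeted independent sets.

**Proposition 3.1.** *Assume the Small Set Expansion Hypothesis. On arbitrary digraphs, it is NP-hard to approximate (IP) with $k=1$ within any constant factor below $4/3$.*

*Proof.* Manurangsi [18, Lemma 9] shows, under this hypothesis, that for every $\delta>0$ the following two cases are NP-hard to distinguish for a bipartite graph with sides $L,R$ of size $N$: it contains a complete bipartite subgraph with $(1/2-\delta)N$ vertices on each side, or it contains none with $\delta N$ vertices on each side.

Create arcs $(s,u)$ of cost 1 and weight 0 for $u\in L$, and arcs $(v,t)$ of cost 2 and weight 1 for $v\in R$. For every nonadjacent pair $u\in L$, $v\in R$, create an arc $(u,v)$ of cost $2N$ and weight 0. Let $W_1=N/2$.

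In the first case, the terminal arcs of the vertices outside the complete subgraph form a solution of cost $3(1/2+\delta)N$. In the second case, consider a solution of cost less than $2N$. It uses only terminal arcs, so the vertices whose terminal arcs it omits span a complete bipartite subgraph. It therefore contains at least $(1-\delta)N$ arcs at $s$ or at least $(1-\delta)N$ arcs at $t$. It also contains at least $N/2$ arcs at $t$. Either way it costs at least $2(1-\delta)N$. The ratio tends to $4/3$ as $\delta$ tends to zero. □

### 3.5. A deterministic scheme for constraints on the vertices

Randomness was needed only to find the measure $\mu$. When the additional constraints are linear in the labels, they supply this measure themselves. For a vector $p$ on the vertices and $X\subseteq V$, write $p_X(x)=\sum_{v\in X}p_vx_v$ and $p(x)=p_V(x)$. We allow prizes on the vertices, which will be used in Corollary 3.3.

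**Theorem 3.3.** *Fix $h$, $k$ and $\varepsilon$. Let $G$ be a directed or undirected $K_h$-minor-free graph with integer costs $c\ge0$ and rational prizes $p\ge0$. Let $w^1,\dots,w^k\in\mathbb Q^V$ have arbitrary signs, and suppose that some feasible labeling $x^*$ satisfies $w^j(x^*)\ge W_j$ for all $j$. A deterministic polynomial time algorithm finds a feasible labeling $z$ such that, for every such $x^*$,*

$$c(z)-p(z)\le(1+\varepsilon)c(x^*)-p(x^*),\qquad w^j(z)\ge W_j-\varepsilon\|w^j\|_1\quad(j=1,\dots,k).$$

*Proof.* We may assume that no $w^j$ is zero, and scale so that $\|w^j\|_1=1$. Put $\mu(v)=\frac1k\sum_j|w^j_v|$ and $\eta=\varepsilon/(4k^2)$. In an admissible splitting, the restriction of each $w^j$ to $U$ or to a set $V_i$ has norm at most $k\eta$.

We try every $C\in\{1,2,4,\dots\}$ up to $2c(E)+1$, every splitting in the list of Theorem 2.1, and every assignment $\pi$ as in step (2). Define

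$$g_1(x)=c_{E_1\cup E_U}(x)-p_{V_1\cup U}(x),\qquad g_i(x)=c_{E_i\cup E_U}(x)-p_{V_i}(x)\quad(i\ge2).$$

Minimize $\sum_ig_i(x^i)$ over vectors $x^i\in[0,1]^V$ that respect the terminals and $\pi$, subject to

$$w^j_P(\pi)+\sum_iw^j_{V_i}(x^i)\ge W_j-k\eta\qquad(j=1,\dots,k).\tag{5}$$

If this linear program is feasible, pass to the threshold distributions. Keeping their supports, reoptimize the probabilities subject to (5), and take an optimal vertex. As in Lemma 3.2, at most $k$ indices $i$ then use more than one labeling. For each $i$, choose a labeling of positive probability with the least value of $g_i$. This does not increase the objective. Let $z$ be the gluing.

Rounding changes the left side of (5) by at most $k^2\eta$, and $w^j_U(z)\ge-k\eta$. So every candidate $z$ satisfies

$$w^j(z)\ge W_j-(k^2+2k)\eta\ge W_j-\varepsilon .$$

We return the candidate that minimizes $c(z)-p(z)$.

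To bound this value, take the least tried $C$ with $C\ge c(x^*)$, a splitting that is good for $x^*$, and the restriction $\pi$ of $x^*$ to $P$. Then $x^1=\dots=x^m=x^*$ satisfies (5). On $U$, the gluing is at least the labeling chosen for $i=1$, so it collects at least the prizes counted in $g_1$. By Lemma 2.1,

$$c(z)-p(z)\le c(x^*)-p(x^*)+c(E^+)+m\,c_{E_U}(x^*).$$

If $c(x^*)\ge1$, the last two terms sum to at most $2\eta C\le4\eta\,c(x^*)\le\varepsilon\,c(x^*)$. If $c(x^*)=0$, then $C=1$, and both terms vanish because $c(E^+)$ is an integer less than 1. □

Taking $S=T=\varnothing$, $p=0$ and the two constraint vectors $w$ and $-w$ gives the following.

**Corollary 3.2.** *Let $G$ be a directed or undirected $K_h$-minor-free graph with nonnegative costs and vertex weights $w\ge0$ of total 1. Suppose that some vertex set has weight in $[b_1,b_2]$, and let $\mathrm{OPT}$ be the least cost of the cut leaving such a set. A deterministic polynomial time algorithm finds a set of weight in $[b_1-\varepsilon,b_2+\varepsilon]$ whose cut costs at most $(1+\varepsilon)\mathrm{OPT}$.*

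Minimum bisection is the case $b_1=b_2=1/2$. For ratio objectives, the error in the weight can be absorbed into the approximation factor.

**Corollary 3.3.** *Let $f(b)=\min\{b,1-b\}$ (edge expansion) or $f(b)=b(1-b)$ (uniform sparsest cut). In undirected $K_h$-minor-free graphs with nonnegative costs and vertex weights $w\ge0$ of total 1, minimizing $c(x)/f(w(x))$ over the labelings with $0<w(x)<1$ has a deterministic PTAS.*

*Proof.* We may assume $\varepsilon<1/8$, and that the optimum is positive, since a zero optimum is detected by computing connected components. Let $x^*$ be optimal. By symmetry we may assume $b=w(x^*)\le1/2$. We run the algorithms for both of the following cases and keep the best result.

*Case 1 ($b\ge\varepsilon$).* Guess an interval of length $\varepsilon^2$ that contains $b$, and apply Corollary 3.2 with error $\varepsilon^2$. We obtain $z$ with $c(z)\le(1+\varepsilon)c(x^*)$ and $|w(z)-b|\le2\varepsilon^2$. The function $f$ is 1-Lipschitz and $f(b)\ge\varepsilon/2$. Hence $f(w(z))\ge(1-4\varepsilon)f(b)$.

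*Case 2 ($b<\varepsilon$).* The number $\lambda=c(x^*)/b$ is at most the optimum. Guess a power $\lambda'$ of $1+\varepsilon$ with $(1+\varepsilon)\lambda<\lambda'\le(1+\varepsilon)^2\lambda$. Apply Theorem 3.3 with prizes $p=\lambda'w$ and the constraint $w(x)\le\varepsilon$. We obtain $z$ with $w(z)\le2\varepsilon$ and $c(z)-\lambda'w(z)<0$. Thus $w(z)>0$, and

$$\frac{c(z)}{f(w(z))}\le\frac{\lambda'}{1-2\varepsilon}.$$

In both cases the ratio is within a factor $1+O(\varepsilon)$ of the optimum. □

## 4. Open problems

The conjecture of Correa and Levin asks for a deterministic scheme, whereas Theorems 3.1 and 3.2 are randomized. Enumerating the choices in steps (1) and (6) makes them deterministic with a quasi-polynomial running time. We do not know how to keep the time polynomial.

**Conjecture 4.1.** *For fixed $h$ and $k$, problem (IP) on $K_h$-minor-free digraphs has a deterministic PTAS.*

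The exponents in our running times depend on $\varepsilon$, because we enumerate the crossings of the paths. It would be interesting to know whether Corollaries 3.2 and 3.3 hold with an exponent independent of $\varepsilon$. Our method also leaves open whether bisection with exact balance has a PTAS in these graphs.

Finally, the labeling formulation of a cut problem is a totally unimodular system with a cographic matroid. Inequality (1) uses the fact that the labels have bounded range, so our proof does not cover arbitrary integer potentials. We expect a general statement to hold nevertheless.

**Conjecture 4.2.** *Fix $h$, $k$ and $\varepsilon$. The guarantee of Theorem 3.1 can be achieved for $\{x\in\{0,1\}^n: Ax\ge b\}$ whenever $b$ is integral, $A$ is totally unimodular with entries of either sign, and the matroid of $[A\ I]$ has no $M^*(K_h)$ minor.*

## References

[1] Abraham, I., C. Gavoille. 2006. Object location using path separators. *Proc. 25th ACM Sympos. Principles Distributed Comput. (PODC)*.

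[2] Alon, N., P. Seymour, R. Thomas. 1990. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* **3** 801–808.

[3] Aprile, M., S. Fiorini, G. Joret, S. Kober, M. T. Seweryn, S. Weltge, Y. Yuditsky. 2024. Integer programs with nearly totally unimodular matrices: The cographic case. arXiv:2407.09477.

[4] Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41** 153–180.

[5] Brönnimann, H., M. T. Goodrich. 1995. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* **14** 463–479.

[6] Burch, C., R. Carr, S. Krumke, M. Marathe, C. Phillips, E. Sundberg. 2003. A decomposition-based pseudoapproximation algorithm for network flow inhibition. D. L. Woodruff, ed. *Network Interdiction and Stochastic Integer Programming*. Kluwer.

[7] Carr, R., S. Vempala. 2002. Randomized metarounding. *Random Structures Algorithms* **20** 343–352.

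[8] Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42** 488–499.

[9] Correa, J. R., A. Levin. 2009. Monotone covering problems with an additional covering constraint. *Math. Oper. Res.* **34** 238–248.

[10] Doron-Arad, I., H. Shachnai. 2023. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592.

[11] Fakcharoenphol, J., K. Talwar. 2003. An improved decomposition theorem for graphs excluding a fixed minor. *Proc. RANDOM-APPROX*, LNCS 2764. Springer, 36–46.

[12] Fernandez de la Vega, W., G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* **1** 349–355.

[13] Fox, K., P. N. Klein, S. Mozes. 2015. A polynomial-time bicriteria approximation scheme for planar bisection. *Proc. 47th ACM Sympos. Theory Comput. (STOC)*, 841–850.

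[14] Grandoni, F., R. Zenklusen. 2010. Optimization with more than one budget. arXiv:1002.2147.

[15] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[16] Karger, D. R. 2000. Minimum cuts in near-linear time. *J. ACM* **47** 46–76.

[17] Klein, P., S. A. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. *Proc. 25th ACM Sympos. Theory Comput. (STOC)*, 682–690.

[18] Manurangsi, P. 2017. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

[19] Papadimitriou, C. H., M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. *Proc. 41st IEEE Sympos. Foundations Comput. Sci. (FOCS)*, 86–92.

[20] Park, J. K., C. A. Phillips. 1993. Finding minimum-quotient cuts in planar graphs. *Proc. 25th ACM Sympos. Theory Comput. (STOC)*, 766–775.

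[21] Patel, V. 2013. Determining edge expansion and other connectivity measures of graphs of bounded genus. *SIAM J. Comput.* **42** 1113–1131.

[22] Phillips, C. A. 1993. The network inhibition problem. *Proc. 25th ACM Sympos. Theory Comput. (STOC)*, 776–785.

[23] Plotkin, S., S. Rao, W. D. Smith. 1994. Shallow excluded minors and improved graph decompositions. *Proc. 5th ACM-SIAM Sympos. Discrete Algorithms (SODA)*, 462–470.

[24] Ravi, R., M. X. Goemans. 1996. The constrained minimum spanning tree problem. *Proc. 5th Scandinavian Workshop Algorithm Theory (SWAT)*, LNCS 1097. Springer, 66–75.

[25] Zenklusen, R. 2010. Network flow interdiction on planar graphs. *Discrete Appl. Math.* **158** 1441–1455.
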